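\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\newcommand{\cA}{\mathscr{A}}
\newcommand{\cB}{\mathscr{B}}
\newcommand{\cC}{\mathscr{C}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cI}{\mathscr{I}}
\newcommand{\cP}{\mathscr{P}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]

\title{Markov substitute processes: a short proof\\
of the exponential family property}
\author{Claude}
\date{Autonomous unpublished manuscript}

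\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Catoni and Mainguy according to
which fixing the support of a Markov substitute model yields an
exponential family: the log-probabilities lie in a finite-dimensional
vector space, and the energy functions are a dual basis.
\end{abstract}

\section{Introduction}

Markov substitute processes were introduced in \cite{Mainguy,CM} as
statistical models of syntax. They are random sentences in which
replacing certain expressions by others multiplies the probability by a
factor that does not depend on the context. The main result of Catoni and
Mainguy \cite[Proposition~3.3]{CM} parametrizes those with a given support
as an exponential family. Their proof, the only one we know of, takes five
lemmas. It studies the loops of the substitution graph, builds the
energies by summing along paths, and checks that the choice of path does
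not matter.

We start instead from the vector space of all functions to which each
substitution adds a constant, and obtain the whole parametrization from
one choice of basis. Viewing a model as a linear space of
log-probabilities is the classical approach to log-linear models on finite
tables \cite{Haberman,KRD}. Our point is that it makes the construction by
paths and loops unnecessary. We also prove that the set of free pairs is
non-empty as soon as some pair is active. Its non-emptiness is asserted in
\cite{CM}, but the proof given there allows it to be empty. No result
beyond elementary linear algebra is assumed.

\section{Definition of Markov substitute measures}

We keep the notation of \cite{CM}. Let $D$ be a finite non-empty
dictionary, $D^+$ the set of non-empty finite strings of words of $D$, and
$D^* = D^+ \cup \{\varepsilon\}$, where $\varepsilon$ is the empty string.
The length of a string $s$ is $\ell(s)$. Inserting $y \in D^+$ in a context
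$x = (x_1,x_2) \in (D^*)^2$ gives the string $\alpha(x,y) = x_1 y x_2$. A
\emph{domain} is any subset $\cD$ of $D^+$, and a \emph{pair} is a subset
of $D^+$ with two elements.

\begin{dfn}
Let $\rP$ be a probability measure on $\cD$. We call $B \subset D^+$ a
\emph{Markov substitute set} of $\rP$ when, for some function
$\beta : B^2 \to \R$ satisfying $\beta(y,y') = -\beta(y',y)$,
\begin{equation}
\label{eq:sub}
\rP\bigl(\alpha(x,y')\bigr)
= \rP\bigl(\alpha(x,y)\bigr) \exp\bigl(\beta(y,y')\bigr)
\end{equation}
holds for all $y,y' \in B$ and all contexts $x$ such that $\alpha(x,y)$ and
$\alpha(x,y')$ lie in $\cD$. The number $\beta(y,y')$ is the
\emph{substitute exponent}. For a family $\cB$ of subsets of $D^+$, the
model $\fM(\cD,\cB)$ consists of the probability measures on $\cD$ of which
every $B \in \cB$ is a Markov substitute set.
\end{dfn}

\section{Markov substitute models as exponential families}

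Supports are described by means of a graph.

\begin{dfn}
The \emph{$\cB$-graph} has vertex set $\cD$. Two vertices are adjacent when
they can be written $\alpha(x,y)$ and $\alpha(x,y')$ with
$y,y' \in B \in \cB$. Its connected components are the
\emph{$\cB$-components}. For a set $\cC$ of $\cB$-components, we write
$\fM_{\cC}(\cD,\cB)$ for the set of measures in $\fM(\cD,\cB)$ with support
$\bigcup_{C \in \cC} C$.
\end{dfn}

The only role of the next lemma is to let us discard redundant pairs.

\begin{lemma}
\label{lem:comp}
If $\fM(\cD,\cB) = \fM(\cD,\cB')$, then $\cB$ and $\cB'$ have the same
components.
\end{lemma}

\begin{proof}
We condense the argument of \cite[Lemma~3.2]{CM}. Let $C$ be a
$\cB$-component and let $t = 1/(2|D|)$, so that
$\sum_{s \in D^+} t^{\ell(s)} = 1$. The probability measure proportional to
$\one_C(s)\, t^{\ell(s)}$ belongs to $\fM(\cD,\cB)$, with exponents
$\bigl(\ell(y') - \ell(y)\bigr) \log t$. It thus belongs to
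$\fM(\cD,\cB')$, and by \eqref{eq:sub} no edge of the $\cB'$-graph leaves
its support $C$. So each $\cB$-component is a union of $\cB'$-components,
and conversely by symmetry.
\end{proof}

We can now state and prove the theorem.

\begin{prop}[Catoni and Mainguy]
\label{prop:main}
Let $\cD \subset D^+$ be a domain, finite or not, and let $\cB$ be a finite
family of finite subsets of $D^+$.
\begin{enumerate}
\item[(a)] There is a finite set $\cP$ of pairs, each contained in a member
of $\cB$, such that $\fM(\cD,\cP) = \fM(\cD,\cB)$. It can be taken minimal,
in the sense that removing any of its pairs strictly enlarges the model.
\end{enumerate}
Fix such a set $\cP$, minimal or not, and write each $j \in \cP$ as
$\{y_{j,0}, y_{j,1}\}$, in either order. Let $\cC$ be a finite non-empty
set of $\cB$-components, let $\Omega$ be their union, and let
\[
\cA = \bigl\{ j \in \cP \,;\,
\alpha(x,y_{j,0}), \alpha(x,y_{j,1}) \in \Omega
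\text{ for some context } x \bigr\}
\]
be the set of active pairs. There exist a set $\cF \subset \cA$ of free
pairs, a real matrix $(e_{i,j},\ i \in \cF,\ j \in \cA \setminus \cF)$ and
energy functions $U_i : \Omega \to \R$, indexed by the disjoint union
$\cI = \cF \sqcup \cC$, with the following properties.
\begin{enumerate}
\item[(b)] $\fM_{\cC}(\cD,\cB) = \{ \rP_\beta \,;\, \beta \in \fB \}$,
where $\fB = \{ \beta \in \R^{\cI} \,;\, Z_\beta < \infty \}$,
\begin{align*}
Z_\beta & = \sum_{s \in \Omega}
\exp\Bigl( - \sum_{i \in \cI} \beta_i U_i(s) \Bigr), \\
\rP_\beta(s) & = Z_\beta^{-1}
\exp\Bigl( - \sum_{i \in \cI} \beta_i U_i(s) \Bigr),
\qquad s \in \Omega.
\end{align*}
\item[(c)] Under $\rP_\beta$, the substitute exponent of
$(y_{j,0}, y_{j,1})$ is $\beta_j$ when $j \in \cF$, is
$\sum_{i \in \cF} \beta_i e_{i,j}$ when $j \in \cA \setminus \cF$, and is
arbitrary when $j \in \cP \setminus \cA$.
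\item[(d)] For any $\beta, \beta' \in \fB$,
\begin{gather*}
\rP_\beta(C) = Z_\beta^{-1} \exp(\beta_C) \sum_{s \in C}
\exp\Bigl( - \sum_{i \in \cF} \beta_i U_i(s) \Bigr),
\qquad C \in \cC, \\
\rP_{\beta'} = \rP_\beta \iff
\begin{cases}
\beta_i' = \beta_i, & i \in \cF, \\
\beta_C' = \beta_C + \log(Z_{\beta'}/Z_\beta), & C \in \cC.
\end{cases}
\end{gather*}
\item[(e)] The set $\cF$ is non-empty, unless $\cA$ is empty.
\end{enumerate}
\end{prop}

The exception in (e) is not mentioned in \cite{CM}, but it is forced by the
inclusion $\cF \subset \cA$.

\begin{proof}
\emph{Reduction to pairs.}
Equation \eqref{eq:sub} is trivial when $y = y'$. Otherwise it involves a
single unknown $\beta(y,y') = -\beta(y',y)$, attached to the pair
$\{y,y'\}$. A set is therefore a Markov substitute set exactly when all the
pairs it contains are. Hence the finitely many pairs contained in members
of $\cB$ define the same model as $\cB$, and a smallest subfamily that
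still does so is minimal. This proves (a).

\medskip\noindent
\emph{A vector space.}
For $j \in \cP$, put
\[
E_j = \bigl\{ \bigl( \alpha(x,y_{j,0}), \alpha(x,y_{j,1}) \bigr) \,;\,
x \in (D^*)^2 \bigr\} \cap \Omega^2,
\]
which is non-empty exactly when $j \in \cA$. By Lemma~\ref{lem:comp}, each
$C \in \cC$ is a $\cP$-component: it is connected by the edges of
$\bigcup_{j \in \cA} E_j$, and no edge of the $\cP$-graph leaves it.

Let $V$ be the vector space of functions $f : \Omega \to \R$ such that, for
each $j \in \cA$, the increment
\[
d_j(f) = f(s') - f(s)
\]
is the same for all $(s,s') \in E_j$. It contains the indicator functions
$\one_C$, $C \in \cC$, and the constants, all of which have zero
increments. For a probability measure $\rP$ with support $\Omega$, equation
\eqref{eq:sub} reads $0 = 0$ on the edges outside $\Omega$. Taking
logarithms on the other edges, we get
\begin{equation}
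\label{eq:log}
\rP \in \fM(\cD,\cP) \iff \log \rP \in V.
\end{equation}
The exponent of $j \in \cA$ is then $d_j(\log \rP)$, while that of
$j \in \cP \setminus \cA$ is unconstrained.

\medskip\noindent
\emph{A dual basis.}
Pick a string $s_C$ in each $C \in \cC$ and put $d_C(f) = f(s_C)$. If all
the linear forms $d_k$, $k \in \cA \sqcup \cC$, vanish at $f \in V$, then
$f$ is constant on each component and zero at each $s_C$, so $f = 0$. Since
these forms are finite in number, $V$ has finite dimension and they span
its dual $V^*$. Extract from them a basis $(d_i)_{i \in \cI}$ of $V^*$.
Every $C \in \cC$ belongs to $\cI$, because all the forms other than $d_C$
vanish at $\one_C \neq 0$. Thus $\cI = \cF \sqcup \cC$ for some
$\cF \subset \cA$.

Define $(-U_i)_{i \in \cI}$ as the basis of $V$ dual to
$(d_i)_{i \in \cI}$, and put $e_{i,j} = -d_j(U_i)$. Note that
$-U_C = \one_C$, since both sides have the same coordinates $d_i$.

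The elements of $V$ are exactly the functions
$-\sum_{i \in \cI} \beta_i U_i$, $\beta \in \R^{\cI}$. By \eqref{eq:log},
any $\rP \in \fM_{\cC}(\cD,\cB)$ is therefore some $\rP_\beta$, with
$Z_\beta = 1$. Conversely, for any $\beta \in \fB$,
\begin{equation}
\label{eq:coord}
\log \rP_\beta = - \sum_{i \in \cF} \beta_i U_i
+ \sum_{C \in \cC} (\beta_C - \log Z_\beta) \one_C
\end{equation}
lies in $V$, so that $\rP_\beta \in \fM_{\cC}(\cD,\cB)$. This proves (b).
Applying $d_j$ to \eqref{eq:coord} gives (c). Exponentiating
\eqref{eq:coord} and summing over $C$ gives the first half of (d). The
second half is the uniqueness of the coefficients in \eqref{eq:coord},
which is an expansion in a basis.

\medskip\noindent
\emph{Existence of a free pair.}
Assume that $\cA \neq \varnothing$. Let $N_u(s)$ be the number of
occurrences of $u \in D^*$ as a subsequence of $s$, not necessarily
contiguous, with $N_\varepsilon = 1$. Two distinct strings are separated by
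some $N_u$: take for $u$ the longer one, or either of them if their lengths
agree. So there is a shortest $u$ such that
$N_u(y_{k,0}) \neq N_u(y_{k,1})$ for some $k \in \cA$. Cutting each
occurrence of $u$ into three pieces gives
\[
N_u(x_1 y x_2) = \sum_{u = u_1 v u_2} N_{u_1}(x_1)\, N_v(y)\, N_{u_2}(x_2).
\]
When $y$ changes from $y_{j,0}$ to $y_{j,1}$, where $j \in \cA$, the terms
with $v$ shorter than $u$ do not change, and the only other term is
$N_u(y)$. Hence the restriction of $N_u$ to $\Omega$ lies in $V$, and
$d_k(N_u) = N_u(y_{k,1}) - N_u(y_{k,0}) \neq 0$. The functions $\one_C$
therefore do not span $V$, so that $\cF \neq \varnothing$.
\end{proof}

The last step is needed only for (e). The counts $N_u$ are the binomial
coefficients of words \cite[Chapter~6]{Lothaire}, and taking a shortest
separating $u$ is a known device, used for instance in the proof of the
cancellation property in \cite[Lemma~10]{LLR}.

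Let us explain why loops have disappeared. Summing increments along a loop
gives a linear relation between the forms $d_j$. The proof in \cite{CM}
solves these relations, and must then show that each solution comes from a
function on $\Omega$. The elements of $V$ are functions from the outset, so
we never need to know which relations hold. Like the original proof, ours
gives no general algorithm for computing the energies.

\section{Examples}

In each example, $\cD = D^+$ and the support is a single component.

\subsection{Two recursive structures}

Following \cite[Section~4.1]{CM}, take $D = \{a,b,c\}$ and the pairs
$\{a,ab\}$ and $\{c,bc\}$, numbered $1$ and $2$ and ordered as written.

On the component $\{ b^m c a b^n \,;\, m,n \geq 0 \}$, the first
substitution increases $n$ by one and the second increases $m$ by one. So
$V$ is spanned by $1$, $m$ and $n$, and both pairs are free. With
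$s_C = ca$, the energies are $U_1 = -n$ and $U_2 = -m$.

On the component $\{ b^k c a b^m c a b^n \,;\, k,m,n \geq 0 \}$, the first
substitution increases $m$ or $n$, and the second increases $k$ or $m$.
Hence $d_1 = d_2$, the space $V$ is spanned by $1$ and $k+m+n$, and there
is only one free pair. The model consists of the measures
$r^3 (1-r)^{k+m+n}$, $0 < r < 1$.

\subsection{A model of word order}

Take $D = \{a,b\}$ and the single pair $\{ab,ba\}$. For $p,q \geq 1$, the
rearrangements of $a^p b^q$ form a component, on which word counts are
constant. The last step of the proof applies with $u = ba$ and shows that
$V$ contains the number of inversions $N_{ba}$. As
$\dim V \leq |\cA| + |\cC| = 2$, the model consists of the probability
measures proportional to $\exp\bigl(\beta N_{ba}(s)\bigr)$, $\beta \in \R$.

\section{Multi-dimensional extensions}

The proof of (b), (c) and (d) uses only a countable graph with finitely
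many components and finitely many sets of edges $E_j$. It therefore covers
the two variants of \cite[Section~5]{CM}, whose states are configurations
in $D^I$ for a finite set $I$. There, $E_j$ records the replacements of one
pattern by another on a window $J \subset I$ or, in the translation
invariant variant, on any translate of $J$ contained in $I$. The reduction
to pairs is unchanged, and in Lemma~\ref{lem:comp} one uses the uniform
measure on $C$.

\section{Conclusion}

The exponential family property rests on two facts. The substitute
equations are linear in $\log \rP$, and a function on a connected graph is
determined by its increments and one of its values. The free pairs, the
energies, the relations between exponents and the identifiability of the
parameters then all come from one basis and its dual. The combinatorics of
strings is needed only to show that a free pair exists.

\begin{thebibliography}{}

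\bibitem[Catoni and Mainguy, 2016]{CM}
Catoni, O. and Mainguy, T. (2016).
\newblock Markov substitute processes: a new model for linguistics and
beyond.
\newblock arXiv:1603.07850.

\bibitem[Haberman, 1974]{Haberman}
Haberman, S.~J. (1974).
\newblock {\em The Analysis of Frequency Data}.
\newblock University of Chicago Press.

\bibitem[Klimova et~al., 2012]{KRD}
Klimova, A., Rudas, T., and Dobra, A. (2012).
\newblock Relational models for contingency tables.
\newblock {\em Journal of Multivariate Analysis}, 104:159--173.
\newblock arXiv:1102.5390.

\bibitem[Lejeune et~al., 2018]{LLR}
Lejeune, M., Leroy, J., and Rigo, M. (2018).
\newblock Computing the $k$-binomial complexity of the Thue--Morse word.
\newblock arXiv:1812.07330.

\bibitem[Lothaire, 1997]{Lothaire}
Lothaire, M. (1997).
\newblock {\em Combinatorics on Words}.
\newblock Cambridge University Press.

\bibitem[Mainguy, 2014]{Mainguy}
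Mainguy, T. (2014).
\newblock {\em Markov Substitute Processes}.
\newblock PhD thesis, ENS, Paris. Cited after \cite{CM}.

\end{thebibliography}

\end{document}
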